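\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\hw}{\hat{w}}
\newcommand{\Ssep}{S_{\mathrm{sep}}}
\newcommand{\Sns}{S_{\mathrm{ns}}}
\newcommand{\Fsep}{F_{\mathrm{sep}}}
\newcommand{\Fns}{F_{\mathrm{ns}}}
\newcommand{\fsep}{f_{\mathrm{sep}}}
\DeclareMathOperator{\dist}{dist}

\title{Implicit Bias of Distributed Gradient Descent with Local Steps\\
on Arbitrary Data and at Any Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
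\maketitle

\begin{abstract}
Local Gradient Descent (Local-GD), or FedAvg, saves communication by letting
each compute node take $L$ gradient steps between aggregations. For linear
classification, Zhu, Vardhan and Mazumdar proved that it converges in direction
to the max-margin classifier if the data are separable and the learning rate is
$\eta=O(1/L)$. We remove both conditions. For logistic-type losses, every
dataset, every $\eta>0$ and every $L$, the global model after $k$ rounds is
$\log(e+\eta Lk)\hw+\rho^k$, where $\hw$ is the max-margin solution of the
separable part of the data. The residual satisfies
$\|\rho^k\|=O(1+\eta+\log(1+\eta L))$ from the first round on, with a constant
independent of $\eta$, $L$ and $k$. An additional doubly logarithmic term
appears exactly when the support vectors are degenerate. Every term in the
bound is necessary. The result extends to Local-SGD with any order of
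mini-batches and to multi-class cross-entropy. For convex Lipschitz
classification losses with arbitrary tails, we show that Local-GD stays within
a bounded distance of centralized gradient descent for all time, and we find
the sharp order in $\eta$ and $L$ of its distance to centralized gradient flow.
\end{abstract}

\section{Introduction}

When training data are spread over many machines, exchanging a model usually
costs much more than computing a gradient. Local-GD \citep{mcmahan2017}
therefore communicates only once every $L$ steps. With $M$ compute nodes and
local losses $f_i$, it addresses the problem of minimizing
$f=\frac1M\sum_{i=1}^Mf_i$ by the iteration
\begin{equation}\label{eq:localgd}
w_i^{k,0}=w_0^k,\qquad
w_i^{k,l+1}=w_i^{k,l}-\eta\nabla f_i(w_i^{k,l})\quad(0\le l<L),\qquad
w_0^{k+1}=\frac1M\sum_{i=1}^Mw_i^{k,L}.
\end{equation}
We call $w_0^k$ the \emph{global model} and $w_i^{k,l}$ the \emph{local
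iterates} of round $k$. The \emph{centralized model} is gradient descent (GD) on
the pooled data: $w_c^{j+1}=w_c^j-\eta\nabla f(w_c^j)$, with $w_c^0=w_0^0$.

\citet[Theorem~2]{zhu2024} showed that the two models have the same limiting
direction in linear classification. Their theorem needs separable data, a
learning rate $\eta=O(1/L)$ and a loss with an exponential tail. The small
learning rate makes $f$ decrease in every round. Separability makes all local
gradients vanish in the limit, so that the disagreement between nodes dies out.
Without these conditions the loss may oscillate, and the nodes may pull against
each other forever. This leads to our question:
\begin{center}
\emph{Q: Does Local-GD follow centralized training even when client drift
never vanishes?}
\end{center}

\textbf{Contributions.} For linear classifiers the answer is yes, up to an error
that does not accumulate over rounds. Write $R=1+\eta+\log(1+\eta L)$ and
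$T_k=e+\eta Lk$. Theorem~\ref{thm:main} shows that, on any dataset and for all
$\eta$, $L$ and $k$, the global model is within $O(R)$ of $\log(T_k)\hw$. Here
$\hw$ is the max-margin solution of the separable part of the data. On
degenerate datasets the bound is $O(R+\log\log T_k)$. Theorem~\ref{thm:lower}
shows that no term can be removed, and that the worst-case directional error on
non-degenerate data has order exactly $\min\{1,R/\log T_k\}$ once $\eta Lk\ge1$.
Theorem~\ref{thm:sgd} extends the upper bounds to Local-SGD and to multi-class
cross-entropy.

Theorem~\ref{thm:convex} also removes the exponential tail. For a convex
Lipschitz loss $g$, the global and centralized models are always within
$O(\eta+\psi)$ of each other, where $\psi$ solves $\psi=\eta L|g'(\psi)|$. This
is the order of the distance that a node with a single sample travels in its
first round.

\textbf{Comparisons.} \citet{zhu2024} suggest in a remark, without proof, that
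on non-separable data Local-GD should select the max-margin solution of the
separable part. Theorem~\ref{thm:main} proves this, with the separable part
defined as in \citet{ji2018}. Their second route to the centralized model allows
a learning rate independent of $L$, but it uses exact solutions of weakly
regularized local problems and a modified aggregation. We analyze
\eqref{eq:localgd} as it stands.

\citet{crawshaw2025b} prove an eventual $O(1/(\eta Lk))$ loss bound at any
learning rate for separable logistic regression, and leave the implicit bias for
large $\eta$ or $L$ open. We do not improve their loss bound. Our parameter
bounds answer their question, and since they are uniform they also apply when
$\eta$ and $L$ are chosen to depend on the number of rounds.

On non-separable data, the closest results we know are centralized.
\citet{ji2018} obtain directional error $O(\sqrt{\log\log t/\log t})$ after $t$
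steps with decaying learning rates. \citet{ji2020} treat general losses with a
small constant learning rate, without a rate of directional convergence. For
$M=L=1$, Theorem~\ref{thm:main} allows any constant learning rate and gives
$O(1/\log t)$, or $O(\log\log t/\log t)$ on degenerate data. Those two papers
also prove that the bounded component of the iterates converges. We only bound
that component, which can cycle at large learning rates \citep{meng2024}.

\textbf{Practical Implications.} Overparameterization does not guarantee
separability: one input stored at two nodes with opposite labels destroys it. If
the distinct inputs are linearly independent, our results say that Local-GD
still fits all other samples, and does so in the same direction as centralized
training. They also show that a large $L$ has a price. At a fixed learning rate
it can leave a permanent offset of order $\log L$ in the model.

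\subsection{Related Work}

\textbf{Convergence of Local-GD.} Analyses for general smooth objectives control
heterogeneity by taking $\eta=O(1/L)$ \citep{karimireddy2020,koloskova2020}. For
separable logistic regression, \citet{crawshaw2025a} show that a two-stage
method benefits from local steps, and \citet{crawshaw2025b} carry the large-step
analysis of \citet{wu2024} over to Local-GD. The length of the oscillatory phase
of centralized GD on separable data has since been studied by
\citet{crawshaw2026}, \citet{gong2026} and \citet{wen2026}.

\textbf{Implicit Bias.} The expansion $\log(t)\hw+\rho$ for GD on separable data
is due to \citet{soudry2018}, who also discovered the $\log\log t$ residual on
degenerate data. \citet{nacson2019} extended it to SGD with a small learning
rate, and the proof of \citet{zhu2024} builds on theirs. \citet{wu2023} allow
any constant learning rate for centralized GD on separable data, under
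additional assumptions on the support vectors. We use the decomposition of a
general dataset introduced by \citet{ji2018}.

\textbf{Perceptron Cycling.} The iterates of the perceptron on a finite dataset
stay bounded even without separability \citep{block1970}. Related geometry gives
Lipschitz continuity of reflection in a polyhedron \citep{dupuis1991}. The
potential in Lemma~\ref{lem:potential} is a version of the Lyapunov function
used for that purpose in hysteresis theory \citep{krejci1999}, an argument
attributed to V.~Lovicar. We include a proof, but claim no novelty for it. What
we add is the observation that the \emph{difference} between a distributed and a
centralized trajectory moves like a perceptron, and a bound on client drift that
is uniform in time and sharp in $L$.

\section{Motivating Observation in One Dimension}\label{sec:motivation}

\textbf{Setting:} The index set $S$ of the $N$ samples is partitioned into local
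datasets $S_1,\dots,S_M$. Throughout the paper labels are absorbed into the
features, so $x_s\in\R^d$ stands for $y_sx_s$, and
\[
f_i(w)=\sum_{s\in S_i}g(x_s^Tw),\qquad h=-g'.
\]
We assume that some $x_s$ is nonzero and, after rescaling $w$ and $\eta$, that
$\|x_s\|\le1$. Let $W$ be the piecewise linear path with $W(\eta Lk)=w_0^k$.

Suppose for now that $h$ is continuous and non-increasing, with $0\le h\le G$.
Let $v$ be the centralized gradient flow, $\dot v=-\nabla f(v)$ with
$v(0)=w_0^0$. The local iterates of the current round are within
$\Delta=2NG\eta L$ of $W(t)$. Hence
\[
\dot W=\frac1M\sum_sc_s(t)x_s,\qquad
h(x_s^TW+\Delta)\le c_s(t)\le h(x_s^TW-\Delta).
\]
On non-separable data $c_s-h(x_s^TW)$ need not tend to zero. Integrating its
magnitude would give a bound on $\|W-v\|$ that grows linearly with time.

\textbf{One Dimension:} The sign of the error is more useful than its magnitude.
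Let $d=1$ and $x_s\in\{\pm1\}$. Whenever $W-v>\Delta$, monotonicity gives
$c_sx_s\le h(x_sv)x_s$ for every sample, so $W-v$ cannot increase. By symmetry,
$|W-v|\le\Delta$ for all time.

\textbf{Higher Dimensions:} The same comparison shows that $z=W-v$ is pushed
along $x_s$ only when $x_s^Tz<\Delta$, and along $-x_s$ only when
$-x_s^Tz<\Delta$. So $z$ is a continuous-time perceptron on the dataset
$\{\pm x_s\}$, and one expects it to stay bounded. We make this precise as
follows.

\begin{definition}
Let $h:\R\to\R$ be non-increasing. A Lipschitz path $w:[0,T]\to\R^d$ is a
\emph{$(\Delta,B)$-path for $h$} if, for almost every $t$,
\[
\dot w=\frac1M\sum_{s\in S}c_s(t)x_s+b(t),\qquad
h(x_s^Tw+\Delta)\le c_s(t)\le h(x_s^Tw-\Delta),
\]
and $\int_0^T\|b(t)\|\,dt\le B$.
\end{definition}

Let $\mathcal A$ be the finite family of subspaces spanned by subsets of the
data, including $\{0\}$, and let $r$ be the rank of the data. Put
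\begin{equation}\label{eq:kappa}
\delta=\min\{\dist(x_s,A):A\in\mathcal A,\ x_s\notin A\}>0,\qquad
\kappa=2(1+1/\delta)^r-2.
\end{equation}

\begin{lemma}[Tracking]\label{lem:track}
If $w$ is a $(\Delta_1,B_1)$-path and $v$ is a $(\Delta_2,B_2)$-path for the
same $h$ on $[0,T]$, then
\[
\|w(T)-v(T)\|\le\|w(0)-v(0)\|+\kappa(\Delta_1+\Delta_2)+B_1+B_2.
\]
\end{lemma}

Appendix~\ref{app:track} contains the proof. The lemma already gives
$\|W-v\|\le2\kappa NG\eta L$ for all time, on any data. The next two sections
replace $\eta L$ by the correct order and identify the limiting direction.

\section{Implicit Bias of Local-GD on Arbitrary Data}\label{sec:main}

\subsection{Setting}

Let $\K=\{w:x_s^Tw\ge0\ \text{for all }s\}$. Following \citet{ji2018}, the
\emph{separable part} $\Ssep$ consists of the samples $s$ with $x_s^Tw>0$ for
some $w\in\K$. Let $\Sns=S\setminus\Ssep$ and
$U=\operatorname{span}\{x_s:s\in\Sns\}$. Define
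\begin{equation}\label{eq:svm}
\hw=\arg\min_{w\in U^\perp}\|w\|\quad\text{s.t.}\quad
x_s^Tw\ge1\quad\text{for all }s\in\Ssep.
\end{equation}
The problem is feasible: since $\K\subset U^\perp$, one can add one witness for
each $s\in\Ssep$ and rescale. For separable data $\hw$ is the usual max-margin
solution. If $\Ssep$ is empty, then $\hw=0$. We write
$\fsep(w)=\frac1M\sum_{s\in\Ssep}g(x_s^Tw)$.

The support vectors form the set $V=\{s\in\Ssep:x_s^T\hw=1\}$. By the KKT
conditions there are $\alpha_s\ge0$ with
\begin{equation}\label{eq:kkt}
\hw-\sum_{s\in V}\alpha_sx_s\in U.
\end{equation}
We call the data \emph{non-degenerate}, and set $\chi=0$, if all these
$\alpha_s$ can be chosen positive. Otherwise we set $\chi=1$. Almost every
separable dataset is non-degenerate \citep[Lemma~12]{soudry2018}. Our only
assumption concerns the loss.

\begin{assumption}\label{ass:exp}
The loss $g$ is differentiable, $g(u)\to0$ as $u\to\infty$, and there are
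$0<a\le1\le G$ such that
\[
a\min\{1,e^{-u}\}\le-g'(u)\le G\min\{1,e^{-u}\}\qquad\text{for all }u\in\R.
\]
\end{assumption}

The logistic loss qualifies with $a=1/2$ and $G=1$. Neither convexity nor
smoothness is required. Below, $C$ and $c$ are positive constants that may change
from line to line. They depend only on the data, its partition, the loss and
$w_0^0$. \emph{They do not depend on $\eta$, $L$ or $k$.} Recall that
\[
R=1+\eta+\log(1+\eta L),\qquad T_k=e+\eta Lk.
\]

\subsection{Loss Convergence and Implicit Bias at Any Learning Rate}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:exp} hold. For every dataset, every $\eta>0$, every
$L\ge1$ and every $k\ge0$, Local-GD satisfies the following.
\begin{itemize}
\item \textbf{Claim 1.} Margins diverge on the separable part and stay bounded
on the rest:
\[
x_s^Tw_0^k\ge\log T_k-CR\quad(s\in\Ssep),\qquad
|x_s^Tw_0^k|\le CR\quad(s\in\Sns).
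\]
\item \textbf{Claim 2.} The global model has the form
\[
w_0^k=\log(T_k)\,\hw+\rho^k,\qquad\|\rho^k\|\le C(R+\chi\log\log T_k).
\]
Consequently, if $\hw$ and $w_0^k$ are nonzero,
\[
\left\|\frac{w_0^k}{\|w_0^k\|}-\frac{\hw}{\|\hw\|}\right\|
\le C\,\frac{R+\chi\log\log T_k}{\log T_k}.
\]
\item \textbf{Claim 3.} The loss on the separable part obeys
$\fsep(w_0^k)\le e^{CR}/T_k$. If the whole dataset is separable, then also
$\limsup_{k\to\infty}\eta Lk\,f(w_0^k)\le C$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The main step shows that client drift
is $O(R)$ in every round, although no loss is guaranteed to decrease. The global
model is then an $(O(R),0)$-path for $u\mapsto e^{-u}$. The ray
$\log(e+t)\hw$ is a path for the same function, and Lemma~\ref{lem:track}
compares the two. The next theorem, proved in Appendix~\ref{app:lower}, shows
that the resulting bound is sharp.

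\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass:exp} hold.
\begin{itemize}
\item[(a)] Let $M=2$ and $w_0^0=0$. Let node 1 hold $x_1=(\frac14,0)$ and node 2
hold $x_2=(\frac12,\frac12)$. These data are separable and non-degenerate.
Whenever $\eta Lk\ge1$,
\[
\|\rho^k\|\ge cR,\qquad
\left\|\frac{w_0^k}{\|w_0^k\|}-\frac{\hw}{\|\hw\|}\right\|
\ge c\min\left\{1,\frac{R}{\log T_k}\right\}.
\]
\item[(b)] On every degenerate dataset, and for all $\eta$ and $L$, there are
infinitely many $k$ with $\|\rho^k\|>\frac12\log\log T_k$.
\end{itemize}
\end{theorem}

\textbf{Impact of local steps.} No choice of $L$ changes the limiting direction.
At a fixed learning rate, a larger $L$ advances the model along $\hw$ by about
$\log L$, but it can displace the model sideways by the same order. Since
$\log T_k\le R\log(e+k)$, the directional error in Theorem~\ref{thm:lower}(a) is
at least $c/\log(e+k)$ for every choice of $\eta$ and $L$ with $\eta Lk\ge1$.
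The rate $O(1/\log(Lk))$ of \citet{zhu2024} should therefore be read as a
statement about $k\to\infty$ with $L$ fixed. It cannot hold for all $L$ and $k$
with one constant.

\textbf{Learning rate.} Arbitrary learning rates are possible because $g'$ is
bounded. \citet{zhu2024} also allow $\beta$-smooth losses whose derivative is
unbounded at $-\infty$. For these, the usual stability condition of GD is
enough. Let $\sigma_{\max}$ be the largest singular value of the data matrix.

\begin{proposition}\label{prop:smooth}
Suppose the data are separable, and relax the upper bound in
Assumption~\ref{ass:exp} to $-g'(u)\le G\min\{1,e^{-u}\}+\beta\max\{0,-u\}$ with
$\beta>0$. Then Claims 1--3 hold for all $\eta\le2/(\beta\sigma_{\max}^2)$ and
all $L$.
\end{proposition}

The proof is in Appendix~\ref{app:smooth}. The losses of \citet{zhu2024} have
$h=-g'$ positive and $\beta$-Lipschitz, with $\liminf_{u\to-\infty}h(u)>0$ and
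$e^uh(u)\to1$ as $u\to\infty$. All of them satisfy the relaxed assumption, so
the proposition covers the whole setting of their Theorem~2. By the argument for
Theorem~\ref{thm:lower}(b), the restriction to almost every dataset made in
their proof is needed for a bounded residual.

\begin{remark}\label{rem:constant}
Sharpness refers to $\eta$, $L$ and $k$. We do not optimize the dependence on the
data. Our constants involve $\kappa$ from \eqref{eq:kappa}, which is exponential
in the rank and is not controlled by the margin alone.
\end{remark}

\subsection{Extension to Local-SGD and Multi-Class Classification}
\label{sec:sgd}

A step of Local-SGD on a mini-batch $\mathcal B\subset S_i$ replaces $w$ by
$w+\eta\sum_{s\in\mathcal B}h(x_s^Tw)x_s$. We require complete passes over the
local data, but no randomness.

\begin{assumption}\label{ass:sgd}
Every node makes $E$ epochs per round. An epoch splits the local dataset into
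mini-batches and takes one step on each. The split and the order are arbitrary
and may change between epochs.
\end{assumption}

Local-GD is the case of one batch per epoch and $E=L$.

For $Q$ classes, consider examples $(\xi_j,y_j)$ with $\|\xi_j\|\le1/\sqrt2$.
Index the samples by pairs $s=(j,q)$ with $q\ne y_j$, and put
$x_{(j,q)}=(\mathbf e_{y_j}-\mathbf e_q)\otimes\xi_j$, where $\mathbf e_q$ is a
standard basis vector of $\R^Q$. The cross-entropy loss of example $j$ is
$\log\bigl(1+\sum_{q\ne y_j}\exp(-x_{(j,q)}^Tw)\bigr)$. All pairs from one
example belong to the same node and the same batch. We define $\Ssep$, $\Sns$,
$\hw$ and $\chi$ from the vectors $x_s$ as before.

\begin{theorem}\label{thm:sgd}
Under Assumptions~\ref{ass:exp} and~\ref{ass:sgd}, Claims 1--3 hold for
Local-SGD on every dataset and for every $\eta>0$, with $E$ in place of $L$.
Under Assumption~\ref{ass:sgd} they also hold for the cross-entropy loss, with
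$\fsep(w)=\frac1M\sum_{s\in\Ssep}e^{-x_s^Tw}$. The constants do not depend on
$E$ or on the batches.
\end{theorem}

Appendix~\ref{app:main} proves this together with Theorem~\ref{thm:main}.

\section{Implicit Bias of Local-GD with General Convex Losses}\label{sec:convex}

\subsection{Setting}

Without an exponential tail, centralized GD may converge to a direction other
than the max-margin one, or to no direction at all \citep{ji2020}. We therefore
compare the two trajectories directly.

\begin{assumption}\label{ass:convex}
The loss $g$ is convex and differentiable. The function $h=-g'$ satisfies
$h\le G$, $h(0)>0$ and $h(u)\to0$ as $u\to\infty$.
\end{assumption}

Then $h$ is continuous, non-negative and non-increasing. For $\tau>0$, let
$\psi(\tau)$ be the unique positive solution of
\[
\psi=\tau h(\psi).
\]
It is non-decreasing in $\tau$. For the logistic loss,
$\psi(\tau)\asymp\log(1+\tau)$. If $h(u)\asymp u^{-p}$ at infinity, then
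$\psi(\tau)\asymp\tau^{1/(p+1)}$ for $\tau\ge1$. For a smoothed hinge loss that
is constant on $[1,\infty)$, we have $\psi\le1$.

\subsection{Bounded Distance to the Centralized Model}

As in Section~\ref{sec:motivation}, let $v$ be the gradient flow of $f$ started
at $w_0^0$.

\begin{theorem}\label{thm:convex}
Let Assumption~\ref{ass:convex} hold.
\begin{itemize}
\item[(a)] For every dataset, every $\eta>0$ and every $L\ge1$,
\[
\sup_{k\ge0}\Bigl(\|w_0^k-v(\eta Lk)\|+\|w_0^k-w_c^{Lk}\|\Bigr)
\le C\bigl(\eta+\psi(\eta L)\bigr).
\]
\item[(b)] If $h>0$ everywhere and $\Ssep\ne\emptyset$, then
$\|w_0^k\|\to\infty$ and $w_0^k/\|w_0^k\|-w_c^{Lk}/\|w_c^{Lk}\|\to0$.
\item[(c)] There is a dataset of three samples on two nodes such that, for
$w_0^0=0$ and all $\eta$ and $L$,
$\|w_0^1-v(\eta L)\|\ge c(\eta+\psi(\eta L))-C$.
\end{itemize}
Parts (a) and (b) also hold for Local-SGD under Assumption~\ref{ass:sgd}, with
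$E$ in place of $L$.
\end{theorem}

The proof is in Appendix~\ref{app:convex}. By (a) and (c), up to an additive
constant, the worst deviation from gradient flow over an infinite run has the
order of the worst deviation after one round. The tail of the loss determines
the cost of local steps. It is polynomial in $L$ for polynomial tails,
logarithmic for the logistic loss, and bounded for a smoothed hinge.

\section{Conclusions}

For linear classification with Lipschitz losses, Local-GD inherits the implicit
bias of centralized training without separability and without a small learning
rate. Client drift need not vanish, because its effect does not accumulate. We
determined the worst-case size of this effect in terms of $\eta$ and $L$. The
best dependence on the data, sampling with replacement and non-linear models are
not addressed here.

\appendix

\section{Proof of the Tracking Lemma in Section~\ref{sec:motivation}}
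\label{app:track}

Put $\kappa_j=2(1+1/\delta)^j-2$. Then $\kappa_0=0$, $\kappa_r=\kappa$ and
$\kappa_{j+1}-\kappa_j=(\kappa_j+2)/\delta$. For $\Delta>0$ define
\[
\Phi(z)=\max_{A\in\mathcal A}\Phi_A(z),\qquad
\Phi_A(z)=\sqrt{\dist(z,A)^2+\kappa_{\dim A}^2\Delta^2}.
\]
For each $z$, choose a maximizing subspace $A$ and let $n(z)=z-P_Az$, where $P_A$
is the orthogonal projection onto $A$.

\begin{lemma}\label{lem:potential}
The function $\Phi$ is positive, convex and $1$-Lipschitz. Moreover:
\begin{itemize}
\item[(i)] $\|n(z)\|\le\|z\|\le\Phi(z)\le\|z\|+\kappa\Delta$ and
$\|z-n(z)\|\le\kappa\Delta$.
\item[(ii)] If $x\in\{\pm x_s:s\in S\}$ and $x^Tz\le\Delta$, then
$x^Tn(z)\le0$.
\item[(iii)] Along any Lipschitz path,
$\frac{d}{dt}\Phi(z)=n(z)^T\dot z/\Phi(z)$ for almost every $t$.
\end{itemize}
\end{lemma}

\begin{proof}
Each $\Phi_A$ is the norm of the vector $(z-P_Az,\ \kappa_{\dim A}\Delta)$. So it
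is convex, $1$-Lipschitz and at most $\|z\|+\kappa\Delta$. Taking $A=\{0\}$ gives
$\Phi(z)\ge\|z\|$. Taking the span of all the data gives
$\Phi\ge\kappa\Delta>0$.

Let $A$ be the chosen maximizer, $j=\dim A$ and $n=n(z)$. Comparison with
$\{0\}$ gives $\|z\|^2\le\|n\|^2+\kappa_j^2\Delta^2$. Thus
$\|z-n\|\le\kappa_j\Delta$, which completes (i).

For (ii), suppose that $x^Tn>0$. Then $x\notin A$, so $A'=A+\R x$ belongs to
$\mathcal A$ and has dimension $j+1$. We have
$\dist(z,A')^2=\|n\|^2-(x^Tn)^2/\dist(x,A)^2$. From $\Phi_{A'}(z)\le\Phi_A(z)$
we obtain
\[
(x^Tn)^2\ge\delta^2(\kappa_{j+1}^2-\kappa_j^2)\Delta^2
\ge\delta^2(\kappa_{j+1}-\kappa_j)^2\Delta^2=(\kappa_j+2)^2\Delta^2.
\]
Hence $x^Tz\ge x^Tn-\kappa_j\Delta\ge2\Delta>\Delta$.

For (iii), take a time $t$ at which both $z$ and $\Phi\circ z$ are
differentiable, and let $A$ be the maximizer at $z(t)$. Since $\Phi_A(z(t))>0$,
the function $\Phi_A$ is differentiable at $z(t)$, with gradient $n/\Phi$. The
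non-negative function $\Phi\circ z-\Phi_A\circ z$ vanishes at $t$, so its
derivative there is zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Let $z=w-v$ and $\Delta=\Delta_1+\Delta_2$. We may assume $\Delta>0$, by
increasing $\Delta_1$ and passing to the limit. Let $(c_s,b)$ and $(c_s',b')$ be
the coefficients of $w$ and $v$.

If $c_s>c_s'$, then $h(x_s^Tw-\Delta_1)>h(x_s^Tv+\Delta_2)$. This forces
$x_s^Tz<\Delta$, and so $x_s^Tn(z)\le0$. If $c_s<c_s'$, then
$h(x_s^Tw+\Delta_1)<h(x_s^Tv-\Delta_2)$. This forces $-x_s^Tz<\Delta$, and so
$x_s^Tn(z)\ge0$. In all cases $(c_s-c_s')x_s^Tn(z)\le0$.

Lemma~\ref{lem:potential} now gives $\frac d{dt}\Phi(z)\le\|b\|+\|b'\|$ almost
everywhere. Integrating and using part (i) finishes the proof.
\end{proof}

\section{Proofs of Implicit Bias in Section~\ref{sec:main}}\label{app:main}

We prove Theorems~\ref{thm:main} and~\ref{thm:sgd} together. We use the epochs of
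Assumption~\ref{ass:sgd} and write $\tau=\eta E$, so that $\tau=\eta L$ for
Local-GD. A local step has the form
\[
w\leftarrow w+\eta\sum_{s\in\mathcal B}c_s(w)x_s.
\]
For a scalar loss, $c_s(w)=h(x_s^Tw)$. For cross-entropy,
\[
c_{(j,q)}(w)=\frac{\exp(-x_{(j,q)}^Tw)}{1+\sum_{q'\ne y_j}\exp(-x_{(j,q')}^Tw)}.
\]
In both cases the weights have the following properties.
\begin{itemize}
\item[(W1)] $0\le c_s\le G$.
\item[(W2)] If $x_s^Tw\le0$, there is a sample $s'$, always in the same batch as
$s$, with $x_{s'}^Tw\le x_s^Tw$ and $c_{s'}(w)\ge a$.
\end{itemize}
For a scalar loss take $s'=s$. For cross-entropy take $G=1$ and $a=1/Q$, and let
$s'$ be the pair of smallest margin from the same example.

Let $W$ be the piecewise linear path with $W(\tau k)=w_0^k$. During round $k$,
\begin{equation}\label{eq:W}
\dot W=\frac1M\sum_{s\in S}\bar c_s(t)x_s,
\end{equation}
where $\bar c_s(t)$ is the average of $c_s(w)$ over the $E$ local iterates $w$ at
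which sample $s$ is used in that round.

\subsection{A Uniform Bound on Client Drift}

By the error bound of \citet{hoffman1952}, there is $H\ge1$, depending only on
the data, such that
\begin{equation}\label{eq:hoffman}
\dist(w,\K)\le H\max_s\max\{0,-x_s^Tw\}\qquad\text{for all }w.
\end{equation}
Put $\nu=NG$ and $\epsilon_0=a/(8HMN)$.

\begin{lemma}\label{lem:drift}
Assume (W1) and (W2). Let $\Lambda\ge0$ and $0\le\epsilon\le\epsilon_0$ be such
that $c_s(w)\le\epsilon$ whenever $x_s^Tw>\Lambda$. Then, in every round, all
local iterates lie in one ball with center in $\K$ and radius
\[
D=C(1+\eta+\Lambda+\epsilon\tau).
\]
Here $C$ depends only on the data, $M$, $a$, $G$ and $w_0^0$.
\end{lemma}

\begin{proof}
Use the potential $\Phi$ with $\Delta=\Lambda+\eta\nu$, and let
$\Psi_k=\min_{u\in\K}\Phi(w_0^k-u)$. Fix a round $k$ and a minimizer $u$.

\emph{Step 1: local paths.} Let $\omega_i:[0,\tau]\to\R^d$ be piecewise linear,
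with $\omega_i(\eta j)$ equal to the model of node $i$ after $j$ epochs. During
an epoch,
\[
\dot\omega_i=\sum_{s\in S_i}c_s(w_s)x_s,
\]
where $w_s$ is the iterate at which $s$ is used. In particular
$\|\dot\omega_i\|\le\nu$. Both $\omega_i(t)$ and every iterate of the current
epoch equal the starting point of the epoch plus
$\eta\sum_s\theta_sc_s(w_s)x_s$, for some $\theta_s\in[0,1]$. So every iterate of
the epoch is within $\eta\nu$ of $\omega_i(t)$.

\emph{Step 2: the potential grows slowly.} Put $\phi_i(t)=\Phi(\omega_i(t)-u)$
and $n=n(\omega_i(t)-u)$. For almost every $t$,
\begin{equation}\label{eq:phidot}
\dot\phi_i=\sum_{s\in S_i}c_s(w_s)\,\frac{x_s^Tn}{\phi_i}.
\end{equation}
If $x_s^Tw_s\le\Lambda$, then $x_s^T(\omega_i-u)\le\Delta$, because
$x_s^Tu\ge0$. The corresponding term is then non-positive by
Lemma~\ref{lem:potential}(ii). Every other term is at most $\epsilon$. Hence
\begin{equation}\label{eq:slow}
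\phi_i(t)\le\Psi_k+N\epsilon\tau\qquad(0\le t\le\tau).
\end{equation}
By convexity of $\Phi$,
\begin{equation}\label{eq:jensen}
\Psi_{k+1}\le\frac1M\sum_{i=1}^M\phi_i(\tau)\le\Psi_k+N\epsilon\tau.
\end{equation}

\emph{Step 3: a large potential does not grow.} Suppose that
\[
\Psi_k\ge\Psi_*:=8H\Bigl((\kappa+2)\Delta+\frac{\nu\epsilon\tau}{\epsilon_0}\Bigr)
+N\epsilon\tau.
\]
Put $m=\Psi_k/(8H)$ and $t_1=\min\{\tau,m/\nu\}$. Then
\[
m\ge(\kappa+2)\Delta,\qquad\epsilon_0t_1\ge\epsilon\tau,\qquad
\phi_i\le2\Psi_k\ \text{ on }[0,\tau].
\]
Also $\dist(w_0^k,\K)\ge\Psi_k-\kappa\Delta\ge\Psi_k/2=4Hm$. By
\eqref{eq:hoffman}, some node $i$ has a sample $s$ with $x_s^Tw_0^k\le-4m$.

For $t\le t_1$, Step 1 gives $x_s^T\omega_i(t)\le-3m$, and therefore
$x_s^Tw_s\le-3m+\eta\nu\le0$. Let $s'$ be given by (W2) at $w_s$. It is used at
the same iterate as $s$, and its weight is at least $a$. By
Lemma~\ref{lem:potential}(i),
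\[
x_{s'}^Tn\le x_{s'}^T(\omega_i-u)+\kappa\Delta
\le-3m+2\eta\nu+\kappa\Delta\le-2m.
\]
Its term in \eqref{eq:phidot} is thus at most
$-2am/(2\Psi_k)=-MN\epsilon_0$. For this node,
$\phi_i(\tau)\le\Psi_k+N\epsilon\tau-MN\epsilon_0t_1$. Averaging as in
\eqref{eq:jensen} gives
\[
\Psi_{k+1}\le\Psi_k+N(\epsilon\tau-\epsilon_0t_1)\le\Psi_k.
\]

\emph{Step 4: conclusion.} Steps 2 and 3 show by induction that
$\Psi_k\le\max\{\Psi_0,\Psi_*+N\epsilon\tau\}$ for all $k$. Moreover
$\Psi_0\le\|w_0^0\|+\kappa\Delta$. By Step 1 and \eqref{eq:slow}, every local
iterate of round $k$ is within $\Psi_k+N\epsilon\tau+\eta\nu$ of $u$.
\end{proof}

\begin{lemma}\label{lem:path}
In the settings of Theorems~\ref{thm:main} and~\ref{thm:sgd},
Lemma~\ref{lem:drift} applies with $D\le CR$, and $W$ is a $(CR,0)$-path for
$u\mapsto e^{-u}$ on every interval $[0,T]$.
\end{lemma}

\begin{proof}
In both settings $c_s(w)\le Ge^{-x_s^Tw}$. Apply Lemma~\ref{lem:drift} with
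$\epsilon=\epsilon_0/(1+\tau)$ and $\Lambda=\log(G/\epsilon)$. This gives
$D\le CR$.

All margins of a local iterate $w$ are at least $-D$. For both kinds of weights
it follows that
\[
ae^{-D}e^{-x_s^Tw}\le c_s(w)\le Ge^{-x_s^Tw}.
\]
During a round, $W(t)$ is a convex combination of local iterates. It lies in the
same ball as they do, so $\|w-W(t)\|\le2D$. Therefore the coefficients in
\eqref{eq:W} satisfy $|\log\bar c_s(t)+x_s^TW(t)|\le3D+\log(G/a)$.
\end{proof}

\subsection{Proof of Claim 1}

We first note that there are numbers $p_s>0$ with
\begin{equation}\label{eq:p}
\sum_{s\in\Sns}p_sx_s=0.
\end{equation}
Indeed, for $s\in\Sns$ the vector $x_s$ is orthogonal to $\K$. By Farkas' lemma,
$x_s+\sum_j\mu_jx_j=0$ for some $\mu_j\ge0$. Taking the inner product with $\hw$
shows that $\mu_j=0$ for $j\in\Ssep$. Summing these identities over $s\in\Sns$
gives \eqref{eq:p}.

Let $F(w)=\frac1M\sum_se^{-x_s^Tw}$, and split it as $F=\Fsep+\Fns$ according to
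the two parts of the data. Let $\zeta$ be the gradient flow of $F$ started at
$w_0^0$. It exists for all time, because $\|\nabla F\|\le F$ and $F$ does not
increase along it. It is a $(0,0)$-path for $u\mapsto e^{-u}$. By
Lemmas~\ref{lem:track} and~\ref{lem:path},
\begin{equation}\label{eq:shadow}
\|w_0^k-\zeta(\tau k)\|\le CR.
\end{equation}

Since $F(\zeta(t))\le F(w_0^0)$, all margins of $\zeta(t)$ are at least $-C$.
Together with \eqref{eq:p}, this gives $|x_s^T\zeta(t)|\le C$ for $s\in\Sns$. By
\eqref{eq:shadow}, the second inequality of Claim 1 follows. We also get
$\|P_U\zeta(t)\|\le C$.

Now assume that $\Ssep$ is non-empty. The function $\Fns$ depends only on $P_Uw$,
and by the preceding argument its sublevel sets in $U$ are bounded. So it has a
minimizer $\zeta^*\in U$. Put
$\mathcal E(t)=F(\zeta(t))-\Fns(\zeta^*)\ge\Fsep(\zeta(t))>0$. At every point,
\begin{equation}\label{eq:loj}
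\Fsep\le-\hw^T\nabla F\le\|\hw\|\,\|\nabla F\|,\qquad
\|\nabla\Fns\|\le\|\nabla F\|+\Fsep.
\end{equation}
Convexity of $\Fns$ then gives
\[
\mathcal E\le\Fsep(\zeta)+\|\nabla\Fns(\zeta)\|\,\|P_U\zeta-\zeta^*\|
\le C\|\nabla F(\zeta)\|.
\]
Since $\dot{\mathcal E}=-\|\nabla F(\zeta)\|^2$, we have
$\frac d{dt}(1/\mathcal E)\ge c$. Hence $\Fsep(\zeta(t))\le C/(e+t)$, and so
$x_s^T\zeta(t)\ge\log(e+t)-C$ for $s\in\Ssep$. With \eqref{eq:shadow}, this proves
the first inequality. \qed

\subsection{Proof of Claim 2}

Choose $\alpha_s$ as in \eqref{eq:kkt}, all positive if $\chi=0$. Expand the
component in $U$ in the vectors $x_s$ with $s\in\Sns$, and add a large multiple
of \eqref{eq:p}. This gives
\[
\hw=\sum_{s\in V\cup\Sns}\alpha_sx_s,\qquad\alpha_s\ge0.
\]
Consider the ray $\pi(t)=\log(e+t)\hw$, and define
\[
\tilde c_s(t)=\begin{cases}
M\bigl(p_s+\alpha_s/(e+t)\bigr),&s\in\Sns,\\
M\alpha_s/(e+t),&s\in V,\ \alpha_s>0,\\
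(e+t)^{-1}\log^{-2}(e+t),&s\in V,\ \alpha_s=0,\\
(e+t)^{-x_s^T\hw},&s\in\Ssep\setminus V.
\end{cases}
\]
The first two cases contribute exactly $\hw/(e+t)=\dot\pi(t)$ to
$\frac1M\sum_s\tilde c_sx_s$. Let $-b(t)$ be the contribution of the last two
cases. Then $\int_0^\infty\|b\|\,dt\le C$, because $x_s^T\hw>1$ in the last case.

We have $e^{-x_s^T\pi(t)}=(e+t)^{-x_s^T\hw}$, and the third case occurs only if
$\chi=1$. So for $0\le t\le\tau k$,
\[
|\log\tilde c_s(t)+x_s^T\pi(t)|\le C+2\chi\log\log T_k.
\]
Thus $\pi$ is a $(C+2\chi\log\log T_k,\ C)$-path for $u\mapsto e^{-u}$ on
$[0,\tau k]$. Lemmas~\ref{lem:track} and~\ref{lem:path} give the stated bound on
$\rho^k=W(\tau k)-\pi(\tau k)$. The bound on the direction follows from
\begin{equation}\label{eq:normalize}
\left\|\frac{w}{\|w\|}-\frac{w'}{\|w'\|}\right\|\le\frac{2\|w-w'\|}{\|w'\|}
\qquad(w,w'\ne0),
\end{equation}
with $w'=\log(T_k)\hw$. \qed

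\subsection{Proof of Claim 3}

For a scalar loss, $g(u)=\int_u^\infty h\le Ge^{-u}$. So the bound on $\fsep$
follows from Claim 1, and $f\le GF$. Both statements also hold for
cross-entropy, using $\log(1+y)\le y$.

Now let the data be separable, and fix $\eta$ and $E$. By Claim 1 and
Lemma~\ref{lem:path}, all margins of all local iterates tend to infinity with
$k$. Hence the weights tend to zero, and so does the distance traveled within a
round. When all margins of $w$ are non-negative,
$ae^{-x_s^Tw}\le c_s(w)\le Ge^{-x_s^Tw}$. Therefore, from some round $k_0$ on,
$W$ is a $(\Delta_0,0)$-path for $u\mapsto e^{-u}$ with $\Delta_0=1+\log(G/a)$.

Let $\tilde\zeta$ be the gradient flow of $F$ started at $w_0^{k_0}$. Since
$F=\Fsep$, the first inequality in \eqref{eq:loj} gives
$F(\tilde\zeta(t))\le\|\hw\|^2/t$. By Lemma~\ref{lem:track}, for $k>k_0$,
\[
f(w_0^k)\le GF(w_0^k)\le\frac{Ge^{\kappa\Delta_0}\|\hw\|^2}{\tau(k-k_0)}.
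\]
The numerator does not depend on $\eta$ or $E$, which proves the claim. \qed

\subsection{Proof of Proposition~\ref{prop:smooth}}\label{app:smooth}

It suffices to prove the conclusion of Lemma~\ref{lem:drift} with $D\le CR$.
Indeed, $h(u)\le(G+\beta)e^{-u}$, so the rest of Lemma~\ref{lem:path} and the
proofs of the three claims then apply with $G+\beta$ in place of $G$. We shift
the comparison point so that it absorbs the squared gradient, an idea from
\citet{wu2024} that \citet{crawshaw2025b} applied to Local-GD. Put
\[
t_*=\min\Bigl\{1,\frac1{2\|\hw\|N(G+2\beta)}\Bigr\},\qquad
\lambda=1+\log\frac{NG(1+\tau)}{at_*}.
\]
Then $1\le\lambda\le CR$ and $N\tau Ge^{-\lambda}\le a\min\{\tau,t_*\}\le1$. Let
$\K'=\{w:x_s^Tw\ge\lambda+G/\beta\text{ for all }s\}\subset\K$. Let $u$ be the
point of $\K'$ nearest to $w_0^k$, and let $d_k=\|w_0^k-u\|$.

Consider a local step from $w$ to $w^+$ at node $i$, and write $z_s=x_s^Tw$. We
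have $\eta\sigma_{\max}^2\le2/\beta$ and
$h(z_s)/\beta\le G/\beta+\max\{0,-z_s\}$. Therefore
\begin{align*}
\|w^+-u\|^2-\|w-u\|^2
&\le2\eta\sum_{s\in S_i}h(z_s)\bigl(z_s-x_s^Tu+h(z_s)/\beta\bigr)\\
&\le2\eta\sum_{s\in S_i}h(z_s)\bigl(\max\{0,z_s\}-\lambda\bigr).
\end{align*}
Each summand in the last sum is at most $Ge^{-\lambda}$, and it is at most $-a$
if $z_s\le0$. So every local iterate of round $k$ satisfies
$\|w-u\|^2\le d_k^2+2$. By convexity, $d_{k+1}^2\le d_k^2+2$.

Suppose that $d_k\ge d_*:=1+2\|\hw\|(\lambda+G/\beta)$. Then some sample has
$x_s^Tw_0^k\le-d_k/(2\|\hw\|)$. Otherwise
$w_0^k+\bigl(d_k/(2\|\hw\|)+\lambda+G/\beta\bigr)\hw$ would be a point of $\K'$ at
distance less than $d_k$. All margins in the round are at least $-2d_k$, so each
step has length at most $\eta N(G+2\beta)d_k$. Hence the margin of this sample is
non-positive at every step $l\in\{0,\dots,L-1\}$ with $\eta l\le t_*$. There are
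at least $\min\{\tau,t_*\}/\eta$ such steps. Summing over steps and averaging
over nodes gives
\[
d_{k+1}^2\le d_k^2+\frac2M\bigl(N\tau Ge^{-\lambda}-a\min\{\tau,t_*\}\bigr)
\le d_k^2.
\]
By induction, $d_k^2\le\max\{d_0^2,d_*^2+2\}$. Finally,
$d_0\le\|w_0^0\|+(\lambda+G/\beta)\|\hw\|\le CR$ and $d_*\le CR$. \qed

\section{Proofs of the Lower Bounds in Section~\ref{sec:main}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

Here $\hw=(4,0)=16x_1$ and $x_2^T\hw=2$, so the data are non-degenerate. Let
$m_k$ be the second coordinate of $w_0^k$. No update decreases this coordinate,
and $\|\rho^k\|\ge m_k$. We show that $m_k\ge cR$ whenever $\tau k\ge1$.

Suppose that $\tau\ge1$. In round $0$, the margin $z_l=x_2^Tw_2^{0,l}$ equals the
second coordinate of $w_2^{0,l}$. It satisfies $z_0=0$ and
$z_{l+1}=z_l+\frac\eta2h(z_l)$. Thus $z_1\ge a\eta/2$, and
\[
e^{z_{l+1}}\ge e^{z_l}\bigl(1+\tfrac{a\eta}2e^{-z_l}\bigr)=e^{z_l}+\tfrac{a\eta}2.
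\]
It follows that $z_L\ge\log(1+a\tau/2)\ge\frac a2\log(1+\tau)$. Hence
$m_k\ge m_1=z_L/2\ge\frac a4\max\{\eta,\log(1+\tau)\}\ge cR$.

Suppose that $\tau<1$. Then $R\le3$. Put $k_1=\lceil1/\tau\rceil\le k$, so that
$1\le\tau k_1\le2$. All iterates in the first $k_1$ rounds have norm at most
$2G$, so their weights are at least $ae^{-2G}$. Each of these rounds adds at
least $\frac\tau4ae^{-2G}$ to the second coordinate of the global model. Hence
$m_k\ge\frac a4e^{-2G}\ge cR$.

The directional error is at least $m_k/\|w_0^k\|$. Theorem~\ref{thm:main} gives
$\|w_0^k\|\le4\log T_k+CR$, and the second inequality follows. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

In this proof constants may depend on $\eta$ and $L$. Consider the cone
$\mathcal C=\{\sum_{s\in V}\alpha_sx_s:\alpha_s\ge0\}+U$. Linear maps preserve
relative interiors, so the relative interior of $\mathcal C$ consists of the
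points that have such a representation with all $\alpha_s>0$. By degeneracy,
$\hw$ lies on the relative boundary. A proper supporting hyperplane at $\hw$
gives a vector $q\in U^\perp$ such that $q^T\hw=0$, $q^Tx_s\ge0$ for all
$s\in V$, and $q^Tx_{s_0}>0$ for some $s_0\in V$.

Suppose that $\|\rho^k\|\le\frac12\log\log T_k$ for all large $k$. Both $W$ and
$\pi$ move a bounded distance per round, so
$\|W(t)-\pi(t)\|\le\frac12\log\log(e+t)+C$ for all $t$. By Lemma~\ref{lem:path},
\[
\bar c_{s_0}(t)\ge\frac{c}{(e+t)\sqrt{\log(e+t)}},\qquad
\bar c_s(t)\le\frac{C\sqrt{\log(e+t)}}{(e+t)^{x_s^T\hw}}.
\]
The second bound is integrable for $s\in\Ssep\setminus V$. Taking the inner
product of \eqref{eq:W} with $q$ and integrating gives
\[
q^T\rho^k=q^Tw_0^k\ge c\sqrt{\log T_k}-C.
\]
This contradicts the assumed bound on $\rho^k$. \qed

\section{Proofs for General Convex Losses in Section~\ref{sec:convex}}
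\label{app:convex}

The flow $v$ exists for all time and is unique, because $\nabla f$ is bounded,
continuous and monotone. It is a $(0,0)$-path for $h$. We keep the notation of
Appendix~\ref{app:main}. Properties (W1) and (W2) hold with $a=h(0)$.

\subsection{Proof of Theorem~\ref{thm:convex}(a)}

Fix $\Lambda_0\ge0$ with $h(\Lambda_0)\le\epsilon_0$. Apply
Lemma~\ref{lem:drift} with $\Lambda=\Lambda_0+\psi(\tau)$ and
$\epsilon=h(\Lambda)$. Since $\epsilon\tau\le\tau h(\psi(\tau))=\psi(\tau)$, we
get $D\le C(1+\eta+\psi(\tau))$. The local iterates of round $k$ are also within
$\nu\tau$ of $w_0^k$. So, throughout the round, they are within
$D'=2\min\{D,\nu\tau\}$ of $W(t)$. By monotonicity of $h$, the path $W$ is a
$(D',0)$-path for $h$.

If $\tau\ge1$, then $\psi(\tau)\ge\psi(1)>0$. If $\tau<1$, then
$\psi(\tau)=\tau h(\psi(\tau))\ge\tau h(\psi(1))=\tau\psi(1)$. In both cases
$D'\le C(\eta+\psi(\tau))$. Lemma~\ref{lem:track} gives
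$\|w_0^k-v(\tau k)\|\le\kappa D'$.

The piecewise linear path that takes the value $w_c^j$ at time $\eta j$ is an
$(\eta\nu,0)$-path for $h$. Hence $\|w_c^j-v(\eta j)\|\le\kappa\eta\nu$ for all
$j$. The triangle inequality completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:convex}(b)}

We have $\frac d{dt}\hw^Tv=\frac1M\sum_{s\in\Ssep}h(x_s^Tv)\,x_s^T\hw$. This is
positive, and it is bounded away from zero while $v$ is in any fixed ball.
Suppose that $v$ visits some ball at arbitrarily late times. Its speed is at
most $\nu$, so it spends infinite time in a larger ball. Then
$\hw^Tv(t)\to\infty$, which contradicts the late visits. Thus
$\|v(t)\|\to\infty$. The claim now follows from (a) and \eqref{eq:normalize}.
\qed

\subsection{Proof of Theorem~\ref{thm:convex}(c)}

Let $d=1$. Node 1 holds the sample $1$, and node 2 holds the samples $1$ and
$-1$. In round $0$, node 2 stays at $0$. Node 1 follows the non-decreasing
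sequence $z_{l+1}=z_l+\eta h(z_l)$ with $z_0=0$, so $z_L\ge\eta h(0)$. If
$z_L<\psi(\tau)$, then every step has length at least $\eta h(\psi(\tau))$. This
would give $z_L\ge\tau h(\psi(\tau))=\psi(\tau)$, a contradiction. Therefore
$w_0^1\ge\frac12\max\{\eta h(0),\psi(\tau)\}$.

The flow solves $\dot v=h(v)-\frac12h(-v)$. Choose $v^*>0$ with
$h(v^*)<h(0)/2$. Then $\dot v<0$ whenever $v\ge v^*$, so $v(t)\le v^*$ for all
$t$. Hence
\[
w_0^1-v(\tau)\ge\tfrac14\bigl(\eta h(0)+\psi(\tau)\bigr)-v^*,
\]
which is the stated bound. \qed

\end{document}
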